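# The Minimal Number of Inputs for Time-Averaged Distributional Tracking by Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang proposed to control the distribution of an ensemble system by tracking an optimal transport path, with about one input for each tracked moment. We determine how far the number of inputs can be reduced. The setting is a linear time-invariant ensemble in $\mathbb R^n$ whose states are observed without labels. The references are the displacement interpolations in the unit cube, and the error is the time integral of the Wasserstein distance $W_1$. For every accuracy, we construct an ensemble with $2n$ unconstrained inputs that tracks all references to that accuracy. With fewer than $2n$ inputs, the worst-case error is at least a positive constant depending only on $n$. For $p\ge 2n$ inputs and symmetric drift matrices of norm at most $\Lambda\ge e$, the best worst-case error is $(p\log\Lambda)^{-1/n}$, up to factors logarithmic in $p\log\Lambda$.

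## I. Introduction

An ensemble system is a population of dynamic units that differ in their parameters and receive a common input. Most of the theory asks which states such a population can approach at a final time. Criteria and obstructions are known for linear ensembles [1]–[3], and Lie-algebraic methods treat bilinear and nonlinear ones [4], [5].

Following a whole trajectory is more demanding. The rank condition of Brockett and Mesarović [6] shows that a linear system needs as many inputs as it has independently prescribed outputs. A recent treatment of exact and approximate tracking is given in [7].

Li and Zhang [8] introduced distributional control, in which the controlled object is the measure induced by aggregated measurements. Their method tracks the moments of a displacement interpolation [9], with a cost integrated over time. Their main example is

$$
\frac{d}{dt}x(t,\beta)=\beta x(t,\beta)+\sum_{i=1}^p\beta^{i-1}u_i(t),\qquad \beta\in[0,1]. \tag{1}
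$$

For labeled measurements, the rank condition leads them to require $p\ge q$ for exact tracking at moment order $q$. For unlabeled measurements, their simulation again uses $p=q$. The number of inputs therefore grows with the desired resolution.

In this paper, we show that this growth can be avoided in the unlabeled case, and we find the exact limit. We consider linear time-invariant ensembles in $\mathbb R^n$ with unconstrained inputs. Performance is measured by the time-integrated $W_1$ error of the state distribution, in the worst case over displacement interpolations in the unit cube. The results are as follows.

1. For every $\varepsilon>0$, an explicit stable ensemble with $2n$ inputs has error at most $\varepsilon$ (Theorem 1). The ensemble depends on $\varepsilon$, as it must, but not on the reference.
2. Every ensemble with fewer than $2n$ inputs has error at least $c_n>0$, whatever its coefficients are (Theorem 2). For $n=1$, the threshold of two inputs also holds for the moment cost of [8] with monomial moments (Corollary 1).
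3. Among ensembles with $p\ge2n$ inputs and symmetric drift of norm at most $\Lambda\ge e$, the optimal error is $(p\log\Lambda)^{-1/n}$, up to factors logarithmic in $p\log\Lambda$ (Theorem 3). Symmetry is automatic for $n=1$.

The absence of labels is essential. If scalar units must stay in the order of their labels, the worst-case error is at least a constant times $1/p$ for every drift (Proposition 1). In our construction, the units keep exchanging places while their distribution follows the reference.

The problem differs from optimal transport over a linear system [10], where the input of each unit depends on its own state. It also differs from permutation-invariant planning for separately actuated robots [11]. Fast oscillations are used in [5] to generate Lie brackets of control vector fields, whereas the control vector fields here commute.

Our construction borrows two ideas from analysis and probability. One is Bourgain's realization of martingale differences at widely separated frequencies [12]. The other is the martingale associated with sampling without replacement [13]. The lower bound in Theorem 3 combines a logarithmic numerical-rank estimate, of the kind known for real spectra [14], with the known order of the metric entropy of Wasserstein space [15]. We prove the versions that we need.

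Section II formulates the problem and treats tracking with labels. Section III constructs the ensembles and their inputs. Section IV proves the two lower bounds. Two approximation lemmas are proved in the appendices.

## II. Distributional Tracking for Linear Ensembles

In this section, we define the tracking error of an ensemble. We then show that it cannot be made small with few inputs when each unit has a prescribed trajectory.

### A. Output Measures and the Tracking Error

Let $\Omega=[0,1]$ carry the Lebesgue measure $\lambda$. A *linear ensemble with $p$ inputs* is a system

$$
\Sigma:\quad \frac{d}{dt}x(t,\beta)=A(\beta)x(t,\beta)+B(\beta)u(t),\qquad t\in[0,1], \tag{2}
$$

where $A:\Omega\to\mathbb R^{n\times n}$ and $B:\Omega\to\mathbb R^{n\times p}$ are bounded and Borel, and $u\in L^1([0,1],\mathbb R^p)$. We write $x_t=x(t,\cdot)$. The *output measure* is $\mu_t=(x_t)_\#\lambda$, as in [8, Example 3, Case II]. The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|_1$ denote the Euclidean, maximum and $L^1(\lambda)$ norms.

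Let $Q=[0,1]^n$. A *displacement interpolation* in $Q$ is a path

$$
\mu_t^*=\big((y,z)\mapsto(1-t)y+tz\big)_\#\gamma ,
$$

where $\gamma$ is an optimal plan for the quadratic cost between two probability measures on $Q$. We denote the set of these paths by $\mathcal D$. For each probability measure $\nu$ on $Q$, it contains the constant path $\nu$. It also contains the *dilation* $(y\mapsto ty)_\#\nu$, which starts at $\delta_0$.

**Definition 1 (Tracking error).** The cost of a trajectory and the tracking error of $\Sigma$ are

$$
J=\int_0^1W_1(\mu_t,\mu_t^*)\,dt,\qquad 
\mathcal E(\Sigma)=\sup_{\mu^*\in\mathcal D}\ \inf\big\{J:\ (x_0)_\#\lambda=\mu_0^*,\ u\in L^1\big\}.
$$

The controller thus knows the whole reference in advance. It may also choose how the initial distribution is assigned to the labels. Our lower bounds allow this choice, while the input in Theorem 1 works for all assignments at once.

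**Remark 1.** Every Borel probability measure on a compact metric space is a Borel image of $\lambda$. Pulling an ensemble back to $[0,1]$ can only enlarge the choice of initial states. The lower bounds in Section IV therefore hold for all such parameter spaces.

### B. Tracking with Labels

For $n=1$, a dilation has quantile function $tf$, where $f:\Omega\to[0,1]$ is nondecreasing. The direct way to follow it is to make the unit $\beta$ follow $tf(\beta)$.

**Proposition 1.** *For every scalar linear ensemble with $p\ge1$ inputs, there is a nondecreasing $f:\Omega\to[0,1]$ such that every trajectory with $x_0=0$ satisfies*

$$
\int_0^1\|x_t-tf\|_1\,dt\ \ge\ \frac1{2112\,p}.
$$

*If each $x_t$ is nondecreasing in $\beta$, the left side is the cost $J$ for the dilation of $f_\#\lambda$.*

*Proof.* Write $a=A(\beta)$. If $\chi\in C^1[0,1]$ and $\chi(1)=0$, integration by parts gives

$$
\int_0^1(\chi'+a\chi)\,x\,dt=-B\int_0^1\chi u\,dt. \tag{3}
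$$

We split $\Omega$ into $\Omega'=\{|a-3|\ge\frac12\}$ and its complement.

- On $\Omega'$, take $\chi=1-t$. Then $\int_0^1(\chi'+a\chi)t\,dt=(a-3)/6$ and $|\chi'+a\chi|\le9|a-3|$.
- On $\Omega\setminus\Omega'$, take $\chi=(1-t)^2$. The same integral is $(a-4)/12$, of modulus at least $1/24$, and $|\chi'+a\chi|\le11/2$.

Let $V$ be spanned by the entries of $\mathbf 1_{\Omega'}B/(a-3)$ and $\mathbf 1_{\Omega\setminus\Omega'}B/(a-4)$, so that $\dim V\le2p$. Substituting $x=tf+(x-tf)$ in (3) yields

$$
\operatorname{dist}_{L^1}(f,V)\le132\int_0^1\|x_t-tf\|_1\,dt. \tag{4}
$$

We finish with a standard argument from the theory of widths [16]. Divide $\Omega$ into $N=4p$ equal intervals. The step functions $g$ with values $g_i\in[-1,1]$ that are orthogonal to $V$ form a polytope. A vertex of this polytope has $|g_i|=1$ for at least $2p$ indices.

For such a vertex, let $f_\pm$ equal $(2i-1\pm g_i)/(2N)$ on the $i$th interval. Both functions are nondecreasing with values in $[0,1]$, and

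$$
\int g(f_+-f_-)\,d\lambda=N^{-2}\sum_i g_i^2\ge\frac1{8p}.
$$

One of them is therefore at distance at least $1/(16p)$ from $V$, and (4) gives the bound. The last assertion is the quantile formula for $W_1$. ∎

## III. Tracking with $2n$ Inputs

In this section, we first show that $2n$ inputs can move any finite number of suitably chosen units along prescribed curves, up to a time-dependent permutation. We then apply this to displacement interpolations.

### A. Finite Populations up to Permutation

Fix integers $K\ge1$ and $L\ge2K$, and put $b_k=L^{2k}$. Consider the units

$$
\dot x_k=-b_k^2\,(x_k-v)+b_kw,\qquad k=1,\dots,K, \tag{5}
$$

with common inputs $v(t),w(t)\in\mathbb R^n$. Unit $k$ relaxes at the rate $b_k^2$ toward the signal $v+w/b_k$.

**Example 1 (Holding a pattern that is not an equilibrium).** Let $n=1$ and $K=3$, with $L$ large. Every equilibrium of (5) satisfies $x_2-x_3=L^{-2}(x_1-x_2)$. Hence no equilibrium is close to the pattern $\{0,\frac12,1\}$.

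Let $\sigma(t)=\pm1$ change sign at the multiples of $L^{-7}$, and apply $v=(1-\sigma)/2$ and $w=b_2\sigma$. Units 2 and 3 are fast enough to follow $(1+\sigma)/2$ and $(1-\sigma)/2+L^{-2}\sigma$, respectively. They exchange the positions $0$ and $1$. Unit 1 is too slow to follow its signal $\frac12+(L^2-\frac12)\sigma$, and it settles within $O(1/L)$ of $\frac12$. The pattern is thus approximately held for most of the time.

In general, we let unit $k$ cycle through the positions that the slower units have left vacant.

**Proposition 2.** *Let $y_1,\dots,y_K:[0,1]\to Q$ be $1$-Lipschitz for $|\cdot|_\infty$. There are piecewise constant inputs $v,w$ and a piecewise constant family of permutations $\pi_t$ of $\{1,\dots,K\}$ with the following property. For every $k$ and every $x_k(0)\in Q$, the solution of (5) satisfies*

$$
\int_0^1|x_k(t)-y_{\pi_t(k)}(t)|_\infty\,dt\le\frac{10K}{L},\qquad
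\sup_t\ \operatorname{dist}_\infty(x_k(t),Q)\le\frac{7K}{L}.
$$

*Proof.* **Time scales.** We choose nested partitions of $[0,1]$ into *level-$k$ intervals* of equal length $h_k$, starting with $h_0=1/L$. For $1\le k\le K$, let $h_{k-1}/h_k$ be the least multiple of $K-k+1$ that is at least $h_{k-1}L^{4k-1}$. By induction, the latter number is at least $K$, and

$$
\tfrac12L^{1-4k}\le h_k\le L^{1-4k}\qquad(1\le k\le K). \tag{6}
$$

Each level-$(k-1)$ interval splits into *level-$k$ cycles*, each consisting of $K-k+1$ consecutive level-$k$ intervals.

**Permutations.** Suppose that $\pi_t(1),\dots,\pi_t(k-1)$ are defined and constant on level-$(k-1)$ intervals. During each level-$k$ cycle, let $\pi_t(k)$ take each of the $K-k+1$ unused indices for one level-$k$ interval. Put

$$
\xi_k(t)=y_{\pi_t(k)}\big(\lfloor Lt\rfloor/L\big),\qquad 
\bar\xi_k=\frac1{K-k}\sum_{j>k}\xi_j\quad(0\le k<K),\qquad \bar\xi_K=\xi_K .
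$$

For $k<K$, the function $\bar\xi_k$ is the mean of the positions still vacant after $k$ choices. It is therefore constant on level-$k$ intervals. For $1\le j\le K$, define

$$
d_j=\bar\xi_j-\bar\xi_{j-1},\qquad z_j=\xi_j-\bar\xi_j .
$$

Over a level-$j$ cycle, both $\xi_j$ and $\bar\xi_j$ have time average $\bar\xi_{j-1}$. Hence $d_j$ and $z_j$ integrate to zero over each such cycle. Since $|d_j|_\infty,|z_j|_\infty\le1$, it follows that

$$
\Big|\int_0^td_j\,ds\Big|_\infty\le Kh_j,\qquad \Big|\int_0^tz_j\,ds\Big|_\infty\le Kh_j. \tag{7}
$$

**Inputs.** Set $v=\bar\xi_K$ and $w=\sum_jb_jz_j$. For every $k$ we have $v=\bar\xi_k+\sum_{j>k}d_j$, so

$$
v+\frac{w}{b_k}=\xi_k+\sum_{j<k}L^{2(j-k)}z_j+\sum_{j>k}\big(d_j+L^{2(j-k)}z_j\big). \tag{8}
$$

**Estimates.** Let $a=b_k^2=L^{4k}$ and $Tf(t)=\int_0^tae^{-a(t-s)}f(s)\,ds$. Then $x_k=e^{-at}x_k(0)+T(v+w/b_k)$. We use the bounds

$$
\sup|Tf|_\infty\le\sup|f|_\infty,\qquad \sup|Tf|_\infty\le2a\sup_t\Big|\int_0^tf\,ds\Big|_\infty ,
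$$

the second of which follows by integration by parts.

By the first bound, the sum over $j<k$ in (8) contributes at most $1/(L^2-1)\le1/L$ to $x_k$. By the second bound, (6) and (7), the sum over $j>k$ contributes at most

$$
\sum_{j>k}2L^{4k}\cdot2L^{2(j-k)}\cdot KL^{1-4j}=4K\sum_{j>k}L^{1-2(j-k)}\le\frac{6K}{L}.
$$

Thus $x_k$ is uniformly within $7K/L$ of $\tilde x_k=e^{-at}x_k(0)+T\xi_k$. By convexity, $\tilde x_k(t)\in Q$, which proves the second assertion.

On a level-$k$ interval starting at $t_0$, we have $|\tilde x_k-\xi_k|_\infty\le e^{-a(t-t_0)}$. Summing over these intervals gives

$$
\int_0^1|\tilde x_k-\xi_k|_\infty\,dt\le\frac1{ah_k}\le\frac2L .
$$

Finally, $|\xi_k(t)-y_{\pi_t(k)}(t)|_\infty\le1/L$. Adding the three errors proves the first assertion. ∎

### B. Tracking Displacement Interpolations

To apply Proposition 2, we replace the reference by finitely many particles of equal mass. The next lemma is proved in Appendix A.

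**Lemma 1.** *For every $\mu^*\in\mathcal D$ and $N\ge1$, there are affine curves $y_1,\dots,y_N:[0,1]\to Q$ such that*

$$
W_1\Big(\mu_t^*,\frac1N\sum_{i=1}^N\delta_{y_i(t)}\Big)\le8\sqrt n\,N^{-1/n}\qquad\text{for all }t\in[0,1].
$$

Given integers $G,K\ge1$, put $N=GK$, $L=28KN$ and $b_k=L^{2k}$. Divide $\Omega$ into $N$ equal intervals $\Omega_{g,k}$, with $1\le g\le G$ and $1\le k\le K$. Define

$$
\Sigma_{G,K}:\quad\frac{d}{dt}x(t,\beta)=-b_k^2\big(x(t,\beta)-v_g(t)\big)+b_kw_g(t),\qquad\beta\in\Omega_{g,k}. \tag{9}
$$

This ensemble has $2nG$ inputs. Its drift is symmetric, with norm at most $L^{4K}$.

**Theorem 1.** *For every $\mu^*\in\mathcal D$, there is a piecewise constant input to $\Sigma_{G,K}$ such that, for every Borel initial state $x_0:\Omega\to Q$,*

$$
J\le9\sqrt n\,(GK)^{-1/n},
$$

*and all states remain in $[-\frac14,\frac54]^n$. In particular, the ensembles $\Sigma_{1,K}$ have $2n$ inputs and satisfy $\mathcal E(\Sigma_{1,K})\to0$ as $K\to\infty$.*

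*Proof.* Index the curves of Lemma 1 as $y_{g,k}$. They are $1$-Lipschitz for $|\cdot|_\infty$. For each $g$, Proposition 2 gives inputs $v_g,w_g$ and permutations $\pi^g_t$.

Let $\hat x_t$ equal $y_{g,\pi_t^g(k)}(t)$ on $\Omega_{g,k}$. At every time, its law is exactly $N^{-1}\sum_{g,k}\delta_{y_{g,k}(t)}$. The estimates of Proposition 2 hold for each initial value in $Q$, and hence for each $\beta$. Therefore

$$
J\le8\sqrt n\,N^{-1/n}+\int_0^1\|x_t-\hat x_t\|_1\,dt\le8\sqrt n\,N^{-1/n}+\frac{10\sqrt n}{28N}\le 9\sqrt n\,N^{-1/n}.
$$

The bound on the states follows from $7K/L\le\frac14$. ∎

**Remark 2 (Polynomial coefficients).** The ensemble $\Sigma_{1,K}$ has the form $\dot x=-b(\beta)^2(x-v)+b(\beta)w$ for a step function $b$. The constructed inputs are bounded uniformly over all references. Their solutions are therefore uniformly Lipschitz in the value $b\in[b_1,b_K]$. The Bernstein polynomials of $b$ take values in this interval and converge to $b$ in $L^1$. Hence the bound $J\le10\sqrt n\,K^{-1/n}$ is also achieved with coefficients that are polynomial in $\beta$.

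## IV. Limits of Distributional Tracking

In this section, we prove that the number $2n$ cannot be lowered. We then show that, for symmetric drift, the very large rates in (9) are also necessary.

### A. Fewer than $2n$ Inputs

With fewer than $2n$ inputs, any two units satisfy a differential relation that does not involve the input. We test these relations on several references. For a positive fraction of pairs, the relation forces the two units to keep exchanging places with each other. A unit cannot do this with two partners at different positions.

**Theorem 2.** *For each $n$, there is $c_n>0$ such that every linear ensemble (2) with $p<2n$ satisfies $\mathcal E(\Sigma)\ge c_n$.*

*Proof.* Otherwise there is a sequence of such ensembles with $\mathcal E(\Sigma)<\varepsilon\to0$. We suppress the index of this sequence, and all limits and $o(1)$ terms refer to it. For each reference used below, we fix a trajectory with $(x_0)_\#\lambda=\mu_0^*$ and $J\le\varepsilon$. Labels are sampled independently from $\lambda$, and $\mathbb P$ denotes the resulting probability.

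We begin with three observations.

*The pair relation.* For a pair $(\beta,\beta')$, the matrix obtained by stacking $B(\beta)$ on $B(\beta')$ has $2n$ rows and rank less than $2n$. Choose measurably a unit vector $\phi=(\ell,\ell')\in\mathbb R^{2n}$ in its left kernel. For example, normalize the first nonzero projection of a standard basis vector onto that kernel. Write

$$
\big(A(\beta)^\top\ell,\ A(\beta')^\top\ell'\big)=\kappa\psi,\qquad\kappa\ge0,\quad\psi=(\zeta,\zeta'),\quad|\psi|=1 ,
$$

with a fixed choice of $\psi$ when $\kappa=0$. For every input, $X_t=(x_t(\beta),x_t(\beta'))$ satisfies

$$
\frac{d}{dt}\,\phi\cdot X_t=\kappa\,\psi\cdot X_t. \tag{10}
$$

The quantities $\phi,\psi,\kappa$ do not depend on the reference.

*Rounding.* Suppose that $\mu_t^*$ is uniform on $N$ points at mutual distances at least $\Delta_t$. Let $\hat x_t(\beta)$ be the point nearest to $x_t(\beta)$, with ties broken in a fixed order. Put $\rho(t,\beta)=|x_t(\beta)-\hat x_t(\beta)|$. Then

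$$
\int_0^1\!\!\int_\Omega\rho\,d\lambda\,dt\le\varepsilon,\qquad
\mathbb P\{\hat x_t(\beta)=\hat x_t(\beta')\}\le\frac1N+\frac{2W_1(\mu_t,\mu_t^*)}{\Delta_t}. \tag{11}
$$

The first inequality holds because $\int\rho\,d\lambda\le W_1(\mu_t,\mu_t^*)$. For the second, mass sent to an atom other than its nearest one travels at least $\Delta_t/2$. Each value of $\hat x_t$ therefore has probability at most the stated bound.

For a pair, we write $\hat X_t=(\hat x_t(\beta),\hat x_t(\beta'))$, $\rho_t=\rho(t,\beta)+\rho(t,\beta')$ and $R=\int_0^1\rho_t\,dt$. By (11), $R\to0$ in probability.

*Generic points.* For $g\in\mathbb R^d$, integration along a largest coordinate of $g$ gives

$$
\operatorname{vol}\{y\in[0,1]^d:\ |g\cdot y|<\eta|g|\}\le2\sqrt d\,\eta. \tag{12}
$$

**Step 1: $\kappa\to\infty$ in probability.** Fix $\kappa_0>0$ and $N\ge2$, and sample $y_1,\dots,y_N$ independently and uniformly from $Q$. Call a pair of labels *exceptional* if $|\phi\cdot(y_i,y_j)|<\eta$ for some $i\ne j$.

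By (12), the expected measure of the exceptional pairs is at most $2\sqrt{2n}N^2\eta$. The probability that two of the points are within $\eta$ of each other is at most $N^2\eta$. Hence, for some $\eta=\eta(n,N)>0$, we can choose $\eta$-separated points for which the exceptional pairs have measure at most $1/N$.

Use the reference $N^{-1}\sum_i\delta_{ty_i}$, so that $X_0=0$ almost surely. Fix $h\in(0,1]$ with $\kappa_0\sqrt{2n}\,h\le\eta$, and sample $t$ uniformly from $[h/2,h]$. If $\kappa\le\kappa_0$, then (10) gives

$$
|\phi\cdot X_t|\le\kappa_0\big(\sqrt{2n}\,t^2/2+R\big)\le\eta t/2+\kappa_0R .
$$

If the pair is not exceptional and $\hat x_t(\beta)\ne\hat x_t(\beta')$, then $|\phi\cdot X_t|\ge\eta t-\rho_t$. Together these inequalities imply $\kappa_0R+\rho_t\ge\eta h/4$, an event of probability $o(1)$.

By (11), the two rounded states coincide with probability at most $1/N+o(1)$. Thus $\mathbb P\{\kappa\le\kappa_0\}\le2/N+o(1)$. Since $N$ is arbitrary, the claim follows.

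**Step 2: $\zeta+\zeta'\to0$ in probability.** Consider a constant reference that is uniform on finitely many points. For a fixed $F\in C_c^1(\mathbb R)$, (10) implies

$$
\kappa\,\Big|\int_0^1F(\phi\cdot X_t)\,\psi\cdot X_t\,dt\Big|\le\int_{\mathbb R}|F| .
$$

Replacing $X_t$ by $\hat X_t$ changes the integrand on the left by at most $(\sup|F|+\sqrt{2n}\sup|F'|)\rho_t$. By Step 1, the integral with $\hat X_t$ tends to zero in probability. Taking $F(s)=1$, and then $F(s)=s$, on $[-\sqrt{2n},\sqrt{2n}]$, we obtain

$$
\int_0^1\psi\cdot\hat X_t\,dt\to0,\qquad\int_0^1(\phi\cdot\hat X_t)(\psi\cdot\hat X_t)\,dt\to0 \tag{13}
$$

in probability. The claim is the first limit, applied to the point masses at the $n$ standard basis vectors.

**Step 3: a set of exchanging pairs.** From now on, let $\eta=1/(600\sqrt n)$. By (12) and Fubini's theorem, there is $y\in Q$ such that the numbers

$$
\alpha=\ell\cdot y,\qquad\alpha'=\ell'\cdot y,\qquad\theta=\zeta\cdot y
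$$

satisfy $|\alpha|\ge\eta|\ell|$, $|\alpha'|\ge\eta|\ell'|$ and $|\theta|\ge\eta|\zeta|$ outside a set of pairs of measure at most $1/100$. In particular, $|y|\ge\eta$.

Use the constant reference $\frac12(\delta_0+\delta_y)$. Let $\tau$ and $\tau'$ be the lengths of time during which $\hat X_t=(y,0)$ and $\hat X_t=(0,y)$, respectively. By Step 2 and (13), both $\theta(\tau-\tau')$ and $\theta(\alpha\tau-\alpha'\tau')$ tend to zero in probability. So does

$$
\theta(\alpha-\alpha')(\tau+\tau')=2\theta(\alpha\tau-\alpha'\tau')-(\alpha+\alpha')\,\theta(\tau-\tau').
$$

By (11), the expectation of $\tau+\tau'$ is at least $\frac12-o(1)$. Since $\tau+\tau'\le1$, we have $\mathbb P\{\tau+\tau'\ge\frac14\}\ge\frac13-o(1)$.

Far enough along the sequence, there is therefore a set $\mathcal G$ of pairs with $\mathbb P(\mathcal G)\ge3/10$ on which, uniformly,

$$
\kappa^{-1}+|\zeta+\zeta'|+|\alpha-\alpha'|=o(1),\qquad|\alpha|\ge\eta/2,\qquad|\theta|\ge\eta/2. \tag{14}
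$$

The last two bounds follow from $\alpha^2+\alpha'^2\ge\eta^2$ and $|\zeta|\to1/\sqrt2$.

**Step 4: a unit cannot exchange with two partners.** Let $S=\{2^{-1},\dots,2^{-100}\}$. By uniqueness of binary expansions, a sum of two elements of $S$ determines them up to order. Use the constant reference that is uniform on $\{sy:s\in S\}$.

Sample three labels $\beta_0,\beta_1,\beta_2$ and a uniform time $t\in[0,\frac12]$. We have the following three estimates.

- By the Cauchy–Schwarz inequality, both $(\beta_0,\beta_1)$ and $(\beta_0,\beta_2)$ lie in $\mathcal G$ with probability at least $9/100$.
- By (11), the three rounded states at time $t$ fail to be distinct with probability at most $3/100+o(1)$.
- Put $\bar\rho(s)=\sum_{k=0}^2\rho(s,\beta_k)$. By (11), Markov's inequality and the weak $L^1$ bound for the Hardy–Littlewood maximal function [17], with probability $1-O(\sqrt\varepsilon)$ we have

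$$
\bar\rho(t)\le\sqrt\varepsilon,\qquad\frac1h\int_t^{t+h}\bar\rho(s)\,ds\le\sqrt\varepsilon\quad\text{for all }0<h\le\tfrac12 . \tag{15}
$$

We can thus choose labels and a time for which both pairs lie in $\mathcal G$, the three rounded states are distinct, and (15) holds.

Attach the index $k=1,2$ to the quantities of the pair $(\beta_0,\beta_k)$, numbered so that $\kappa_1\le\kappa_2$. For $s\in[0,1]$, define $\sigma_0(s),\sigma_1(s),\sigma_2(s)\in S$ and $f_1(s),f_2(s)$ by

$$
\hat x_{t+s/\kappa_2}(\beta_k)=\sigma_k(s)\,y,\qquad f_k(s)=\alpha_k^{-1}\,\phi_k\cdot X^k_{t+s/\kappa_2}.
$$

By (10), (14) and (15), there is a function $\omega\ge0$ with $\omega(0)\to0$ and $\int_0^1\omega\to0$ such that, for $k=1,2$,

$$
|f_k-\sigma_0-\sigma_k|\le\omega,\qquad
\Big|f_k'-\frac{\kappa_k\theta_k}{\kappa_2\alpha_k}(\sigma_0-\sigma_k)\Big|\le\omega. \tag{16}
$$

The coefficients in (16) are bounded. Up to a uniform $o(1)$ error, the functions $f_k$ are therefore uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly and the three distinct values $s_k=\sigma_k(0)$ do not change.

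By (16), the limit of $f_k$ is continuous and takes values in the finite set $S+S$. It is therefore constant, and its value at $s=0$ is $s_0+s_k$. It follows that, outside a set of $s$ of measure $o(1)$,

$$
\{\sigma_0,\sigma_1\}=\{s_0,s_1\}\quad\text{and}\quad\{\sigma_0,\sigma_2\}=\{s_0,s_2\}.
$$

Since $s_0,s_1,s_2$ are distinct, these equalities force $\sigma_0=s_0$ and $\sigma_2=s_2$. Integrating the second estimate in (16) now gives

$$
f_2(1)-f_2(0)=\frac{\theta_2}{\alpha_2}(s_0-s_2)+o(1).
$$

The left side tends to zero. The right side is bounded away from zero, because $|\theta_2|\ge\eta/2$ and $|\alpha_2|\le\sqrt n$. This contradiction proves the theorem. ∎

The same threshold holds for the moment cost of [8]. For $n=1$, let $m_k(\mu)=\int y^k\,d\mu$, and put

$$
d_{\mathcal M}(\mu,\nu)=\sum_{k\ge0}2^{-k}|m_k(\mu)-m_k(\nu)|,\qquad J_{\mathcal M}=\int_0^1d_{\mathcal M}(\mu_t,\mu_t^*)\,dt .
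$$

Define $\mathcal E_{\mathcal M}$ as in Definition 1, with $J_{\mathcal M}$ in place of $J$.

**Corollary 1 (Two inputs for all moments).** *For $n=1$, the two-input ensemble $\Sigma_{1,K}$ satisfies $\mathcal E_{\mathcal M}\le32/K$. There is a constant $c>0$ such that every scalar linear ensemble with one input satisfies $\mathcal E_{\mathcal M}\ge c$.*

*Proof.* For measures on $[-\frac14,\frac54]$, we have

$$
d_{\mathcal M}\le\sum_{k\ge1}k\,2^{-k}(5/4)^{k-1}\,W_1=\tfrac{32}{9}W_1 .
$$

The first assertion follows from Theorem 1.

Next, suppose that $d_{\mathcal M}(\mu_j,\nu_j)\to0$ with $\nu_j$ supported in $[0,1]$. Along any subsequence on which $\nu_j\to\nu$, all moments of $\mu_j$ converge to those of $\nu$. A compactly supported measure is determined by its moments, so $\mu_j\to\nu$ weakly [18]. The second moments are bounded, and hence $W_1(\mu_j,\nu_j)\to0$.

Also, $W_1(\mu,\nu)\le1+\sqrt{m_2(\mu)}\le2+2d_{\mathcal M}(\mu,\nu)$ whenever $\nu$ is supported in $[0,1]$. These two facts give a constant $C$ with $W_1\le c_1/2+Cd_{\mathcal M}$ for all such pairs. Theorem 2 then yields $\mathcal E_{\mathcal M}\ge c_1/(2C)$. ∎

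### B. Inputs versus Time Scales

Let $E(p,\Lambda)$ be the infimum of $\mathcal E(\Sigma)$ over the ensembles with $p$ inputs whose matrices $A(\beta)$ are symmetric with norm at most $\Lambda$. In this subsection, $c$ and $C$ denote positive constants depending only on $n$.

The next lemma, proved in Appendix B, places every trajectory near one subspace of small dimension. It requires no bound on the input.

**Lemma 2.** *Let $A(\beta)$ be symmetric with norm at most $\Lambda$, where $\Lambda\ge e$, and let $r\ge1$ be an integer. There is a subspace $V\subset L^1(\Omega,\mathbb R^n)$ with $\dim V\le36\,rp\log\Lambda$ such that every trajectory with $x_0=0$ satisfies*

$$
\int_{1/3}^{2/3}\operatorname{dist}_{L^1}(x_t,V)\,dt\le2n\,e^{-r/6}\int_0^1\|x_t\|_1\,dt .
$$

*Without symmetry, the same estimate holds for $r\ge\Lambda$, with $\dim V\le6rp$.*

**Theorem 3.** *Let $p\ge2n$, $\Lambda\ge e$ and $M=p\log\Lambda$. Then*

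$$
c\,\Big(\frac1{M\log^2M}\Big)^{1/n}\ \le\ E(p,\Lambda)\ \le\ C\,\Big(\frac{\log M}{M}\Big)^{1/n}.
$$

*Proof.* **Upper bound.** Put $G=\lfloor p/(2n)\rfloor$ and $K=\lfloor\log\Lambda/(28\log M)\rfloor$.

Suppose that $K\ge1$. Since $GK\le M$ and $M\ge2$, we have $L\le28M^2\le M^7$, and hence $L^{4K}\le\Lambda$. Moreover, $GK\ge cM/\log M$. Theorem 1 gives the bound.

Suppose instead that $K=0$, so that $p>M/(28\log M)$. Divide $\Omega$ into $N=\lfloor p/n\rfloor$ equal intervals, and use $\dot x=u_i\in\mathbb R^n$ on the $i$th. Take the curves $y_i$ of Lemma 1 and set $u_i=\dot y_i$. Choose $x_0$ with law $\mu_0^*$, optimally coupled to the step function with values $y_i(0)$. On the $i$th interval, $x_t-y_i(t)$ is constant in time. Thus $J\le16\sqrt n\,N^{-1/n}$, which gives the bound.

**Lower bound.** Let $\Sigma$ be one of the ensembles in the definition of $E(p,\Lambda)$, and let $\varepsilon>\mathcal E(\Sigma)$. We may assume that $\varepsilon$ is below a small constant depending on $n$. Take $V$ from Lemma 2 with $r=\lceil6\log(1/\varepsilon)\rceil$.

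For any probability measure $\nu$ on $Q$, track its dilation with $J\le\varepsilon$. Then $x_0=0$ and $\int_0^1\|x_t\|_1\,dt\le\sqrt n+\varepsilon$. At some $t\in[\frac13,\frac23]$, we therefore have

$$
W_1(\mu_t,\mu_t^*)+\operatorname{dist}_{L^1}(x_t,V)\le C\varepsilon .
$$

Dividing an approximant of $x_t$ by $t$, we obtain $g_\nu\in V$ with

$$
W_1\big((g_\nu)_\#\lambda,\nu\big)\le C_1\varepsilon,\qquad\|g_\nu\|_1\le\sqrt n+C_1\varepsilon, \tag{17}
$$

where $C_1$ depends only on $n$.

We now choose many well-separated measures $\nu$. Let $m=\lfloor1/(48C_1\varepsilon)\rfloor$, and divide $Q$ into $m^n$ equal cubes. In each cube, place mass $m^{-n}$ either at the center or at the center shifted by $1/(4m)$ in the first coordinate. These measures are indexed by binary words of length $m^n$.

By Hoeffding's inequality, a Hamming ball of radius $m^n/4$ contains at most a fraction $e^{-m^n/8}$ of the words. Greedy selection thus gives at least $e^{m^n/8}$ words at mutual distances at least $m^n/4$. Between two of the corresponding measures, mass at least $\frac14$ must move at least $1/(4m)$. Their $W_1$ distance is therefore at least $1/(16m)\ge3C_1\varepsilon$.

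By (17), the associated functions $g_\nu$ are $C_1\varepsilon$-separated in $L^1$ and lie in a ball of $V$ of radius $C$. Comparing volumes in $V$ gives $e^{m^n/8}\le(C/\varepsilon)^{\dim V}$. Consequently,

$$
\varepsilon^{-n}\le C\dim V\cdot\log(1/\varepsilon)\le CM\log^2(1/\varepsilon). \tag{18}
$$

This implies $\log(1/\varepsilon)\le C\log M$. Substituting back into (18) proves the lower bound. ∎

**Remark 3 (The ensemble must depend on the accuracy).** For an arbitrary ensemble (2) with drift norm at most $\Lambda$, use the last part of Lemma 2 with $r=\lceil\Lambda+6\log(1/\varepsilon)\rceil$. The first inequality in (18) becomes

$$
\varepsilon^{-n}\le Cp\big(\Lambda+\log(1/\varepsilon)\big)\log(1/\varepsilon).
$$

Hence $\mathcal E(\Sigma)>0$ for every fixed ensemble.

**Example 2 (Scalar ensembles).** For the ensemble (1) with unlabeled measurements and $p\ge2$, Theorem 3 gives $\mathcal E\ge c/(p\log^2p)$. For that system, no control method can avoid a nearly linear growth of $p$ in $1/\varepsilon$.

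At the other extreme, let $\Lambda(\varepsilon)$ be the infimum of the drift norms of scalar two-input ensembles with error at most $\varepsilon$. For small $\varepsilon$, Theorem 3 gives

$$
\frac{c}{\varepsilon\log^2(1/\varepsilon)}\le\log\Lambda(\varepsilon)\le\frac{C\log(1/\varepsilon)}{\varepsilon}.
$$

Two inputs thus require rates that are essentially exponential in $1/\varepsilon$.

## V. Conclusion

For linear time-invariant ensembles in $\mathbb R^n$ observed without labels, $2n$ is the least number of inputs for which a suitable choice of ensemble makes the worst-case integrated tracking error arbitrarily small. For symmetric drift, the attainable error is determined by the product $p\log\Lambda$, up to logarithmic factors.

The construction uses the integrated cost of [8], and it does not give a small error at every instant. The corresponding problem with a uniform-in-time cost remains open here. So do the logarithmic gap in Theorem 3 and its extension to nonsymmetric drift.

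## Appendices

### A. Proof of Lemma 1

We combine Minty's parameterization of monotone sets [19] with equal-weight quantization, for which related estimates appear in [20].

The support of an optimal plan $\gamma$ is monotone [21]. That is, $(y-y')\cdot(z-z')\ge0$ for any two of its points $(y,z)$ and $(y',z')$. For the midpoints $s=(y+z)/2$ and $s'=(y'+z')/2$, this gives

$$
\max\{|y-y'|,|z-z'|\}\le2|s-s'|. \tag{19}
$$

Put $m=\lfloor N^{1/n}\rfloor\ge N^{1/n}/2$. Partition $Q$ into $m^n$ equal cubes, listed so that consecutive cubes share a face. Split $\gamma$ according to the cube that contains the midpoint. Going through the list in order, collect these parts into measures $\gamma^1,\dots,\gamma^N$ of mass $1/N$, dividing a part proportionally when necessary.

The midpoints of $\gamma^i$ lie in a run of $l_i$ consecutive cubes, and successive runs share at most one cube. Hence $\sum_il_i\le N+m^n\le2N$. The $i$th run has diameter at most $l_i\sqrt n/m$.

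Choose a point $(y^i,z^i)$ in the support of $\gamma$ whose midpoint lies in the $i$th run, and set $y_i(t)=(1-t)y^i+tz^i$. At time $t$, transport the image of $\gamma^i$ to $y_i(t)$. By (19), the total cost is at most

$$
\frac1N\sum_i\frac{2l_i\sqrt n}{m}\le\frac{4\sqrt n}{m}\le8\sqrt n\,N^{-1/n}.\qquad∎
$$

### B. Proof of Lemma 2

First consider $\dot x=ax+f$ with $a\in\mathbb R$ and $x(0)=0$. Extend $x$ and $f$ by zero to negative times. Let $k_a$ be a piecewise $C^1$ function on $[-\frac13,1]$ that vanishes at $-\frac13$ and is continuous except for a jump of $+1$ at $0$. Put $R_a=k_a'-ak_a$ away from $0$. For $t\in[\frac13,\frac23]$, integration by parts gives

$$
\int_{-1/3}^1k_a(s)f(t-s)\,ds=x(t)+\int_{-1/3}^1R_a(s)x(t-s)\,ds. \tag{20}
$$

Cover $[-\Lambda,\Lambda]$ by the disjoint intervals $[-r,r]$ and $\pm(2^jr,2^{j+1}r]$, for $0\le j<\lceil\log_2\Lambda\rceil$. There are at most $6\log\Lambda$ of them. On each interval, we choose $k_a(s)$ to be a polynomial in $a$ of degree less than $6r$, with

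$$
\int_{-1/3}^1|R_a(s)|\,ds\le2e^{-r/6}. \tag{21}
$$

For $|a|\le r$, take $k_a(s)=\mathbf 1_{s\ge0}\sum_{i<6r}(as)^i/i!$. Then

$$
\int|R_a|\le\frac{r^{6r}}{(6r)!}\le(e/6)^{6r},
$$

which implies (21).

For any other interval, let $a_0$ be its midpoint, so that $|a-a_0|\le|a_0|/3$ and $|a_0|\ge3r/2$. Put

$$
P_a(s)=e^{a_0s}\sum_{i<r}\frac{((a-a_0)s)^i}{i!},\qquad\text{so that}\qquad
P_a'-aP_a=-e^{a_0s}\frac{(a-a_0)^rs^{r-1}}{(r-1)!}.
$$

On the half-line $a_0s\le0$, we have $\int|P_a'-aP_a|\le3^{-r}$ and $|P_a(s)|\le e^{-r|s|}$.

- If $a_0<0$, take $k_a=\mathbf 1_{s\ge0}P_a$.
- If $a_0>0$, take $k_a=-\mathbf 1_{s<0}\,\chi P_a$. Here $\chi$ increases linearly from $0$ at $-\frac13$ to $1$ at $-\frac16$, and then equals $1$. The cutoff adds at most $e^{-r/6}$ to $\int|R_a|$.

In both cases, (21) holds.

Let $V$ be spanned by the columns of $\mathbf 1_I(A)A^iB$, where $0\le i<6r$ and $I$ ranges over the intervals above. The matrix $\mathbf 1_I(A(\beta))$ is the orthogonal spectral projection associated with $I$. Then $\dim V\le36\,rp\log\Lambda$.

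For each $\beta$, apply (20) in an orthonormal eigenbasis of $A(\beta)$, with $f$ the corresponding component of $B(\beta)u$. Since $k_a$ is polynomial in $a$ on each $I$, the left sides assemble into a function $g_t\in V$. By (21) and Fubini's theorem, applied to each of the $n$ components,

$$
\int_{1/3}^{2/3}|g_t(\beta)-x_t(\beta)|\,dt\le2n\,e^{-r/6}\int_0^1|x_t(\beta)|\,dt .
$$

Integration over $\beta$ proves the first assertion.

If $r\ge\Lambda$, use only the kernel $\mathbf 1_{s\ge0}\sum_{i<6r}(A(\beta)s)^i/i!$. Identity (20) holds for this matrix kernel without symmetry, and (21) holds in the operator norm. The space $V$ is then spanned by the columns of $A^iB$ with $i<6r$, which proves the last assertion. ∎
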